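# Exact tail conditions for normal-theory inference on a multiple correlation coefficient with few residual degrees of freedom

Claude

*Autonomous unpublished manuscript*

## Summary

Fisher's distribution for the sample multiple correlation coefficient is derived under normality. We ask how heavy the tails may be before it fails, and how the answer changes as the dimension $p$ approaches the sample size $n$. The data are linear mixtures of independent copies of a standardized variable $\xi$, the ratio $p/n$ has a positive limit, and $n-p$ is of order $n^\delta$ with $0<\delta\le 1$. We prove that Fisher's null distribution is asymptotically correct, uniformly over mixing matrices, if and only if $\mathrm{pr}(|\xi|>x)=o(x^{-2-\delta})$. For $\delta<1$, his distribution is uniformly correct over all values of the population coefficient if and only if $\mathrm{pr}(|\xi|>x)=o\{x^{-4/(2-\delta)}\}$. In this range, normal theory tolerates heavier tails when fewer residual degrees of freedom remain.

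*Some key words:* F test; Heavy tail; Independent component model; Martingale; Multiple correlation.

## 1. Introduction

The squared multiple correlation $\rho^2$ is the fraction of the variance of a response $y$ explained by its best linear predictor from $p-1$ covariates. Inference on it usually rests on the distribution of the sample version $R^2$, found by Fisher (1928) for normal data. Without normality, uncorrelated variables may be dependent, so even the $F$ test of $\rho=0$ needs justification.

Zheng et al. (2014) obtained a normal limit for $R^2$ under an independent component model, assuming four moments, a response spread over many components, and $p/n\to q<1$. Guo & Cheng (2022) treated linear models. Li & Hong (2024) unified these results and identified the effect of kurtosis. Dörnemann & Dette (2022) studied the diagonal of the inverse sample covariance matrix of independent variables, again with four moments and $q<1$. Robustness of the $F$ test in linear models has been examined by Steinberger (2016) and Xia et al. (2026), and in misspecified submodels by Leeb & Steinberger (2019).

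Zheng et al. (2014) report good performance for non-Gaussian data with $p/n$ near one, but their theorem excludes $q=1$, where the smallest sample eigenvalue vanishes. Universality results for nearly square matrices, such as those of Tao & Vu (2010) and Nguyen & Vu (2016), assume independent entries with many moments. For heavy tails, Heiny & Parolya (2021) and Li et al. (2024) studied the spectrum of the sample correlation matrix of independent variables, where the tail index three is critical. These results do not cover a response that shares latent components with its covariates.

We find the exact tail condition under which Fisher's distribution holds for every mixing matrix. When $0<q<1$, the null limit of Zheng et al. (2014) needs slightly less than three moments and no condition on the response. When $q=1$ and $n-p$ grows like a power of $n$, the requirement is weaker still, and it differs between tests and confidence intervals. To our knowledge, neither threshold was known.

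## 2. A brief account of the normal theory

Let $k=n-p$ be the residual degrees of freedom in the regression of $y$ on the covariates and an intercept. Then $1-R^2$ is the ratio of the residual to the total sum of squares; set $R^2=0$ if the latter vanishes. Suppose that $\rho<1$, and scale both $y$ and its population regression error to have unit variance. Denote their sample variances by $s_y^2$ and $s_{\rm err}^2$. Their least squares residuals are proportional, so

$$
\frac{1-R^2}{1-\rho^2}=(1-R_0^2)\,\frac{s_{\rm err}^2}{s_y^2},\tag{1}
$$

where $R_0$ is the sample multiple correlation of the error with the covariates.

Throughout, $p$ is a function of $n$ satisfying

$$
p/n\to q\in(0,1],\qquad k\asymp n^\delta,\qquad 0<\delta\le1. \tag{2}
$$

Thus $q=1$ exactly when $\delta<1$. Define

$$
W_n=k^{1/2}\left\{\frac{n(1-R^2)}{k(1-\rho^2)}-1\right\}.
$$

Let $G(\cdot\,;\rho^2)$ be the distribution function of $R^2$ for normal data. For such data, $1-R_0^2$ has the beta distribution with parameters $k/2$ and $(p-1)/2$ (Anderson, 2003). Hence $W_n\to N(0,2q)$ in distribution if $\rho=0$. If $q=1$, then (1) gives the same limit along any sequence of values $\rho<1$.

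## 3. Exact tail conditions

Let the observations be

$$
Y_i=\begin{pmatrix}d_1\\ D_2\end{pmatrix}(\xi_{i1},\ldots,\xi_{im})^{\rm T}\qquad(i=1,\ldots,n),\tag{3}
$$

where the first coordinate is the response and the $p\times m$ mixing matrix has rank $p$. The $\xi_{ij}$ are independent copies of a variable $\xi$ with mean zero and variance one, whose law does not depend on $n$. Put

$$
\Delta_n^*=\sup\ \sup_x\left|\mathrm{pr}(R^2\le x)-G(x;\rho^2)\right|,
$$

where the outer supremum is over all $m\ge p$ and all mixing matrices. Let $\Delta_n$ be the same supremum restricted to $\rho=0$. We say that $\xi$ satisfies $T(a)$ if $x^a\,\mathrm{pr}(|\xi|>x)\to0$ as $x\to\infty$.

**Theorem 1.** *Under (2) and (3), $\Delta_n\to0$ if and only if $\xi$ satisfies $T(2+\delta)$. In that case $W_n\to N(0,2q)$ in distribution along every sequence of mixing matrices with $\rho=0$.*

**Theorem 2.** *Under (2) and (3) with $\delta<1$, $\Delta_n^*\to0$ if and only if $\xi$ satisfies $T\{4/(2-\delta)\}$. In that case $W_n\to N(0,2)$ in distribution along every sequence of mixing matrices.*

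By §2 and Pólya's theorem, the convergence of $\Delta_n$ or $\Delta_n^*$ is equivalent to the corresponding statement about $W_n$. Under the tail condition of Theorem 2, the interval with endpoints

$$
1-\frac nk(1-R^2)\exp\{\pm z\,(2/k)^{1/2}\},\tag{4}
$$

where $z$ is a normal quantile, has asymptotically exact coverage for $\rho^2$, uniformly over the model.

The exponent $2+\delta$ has a simple source. A latent component has an observation exceeding $n^{1/2}$ in size with probability about $\pi=n\,\mathrm{pr}(\xi^2>n)$. Let the response be the sum of about $1/\pi$ components, and let the covariates include their differences. One such observation then creates a spurious squared correlation of order $\pi$. The relative standard deviation of $1-R^2$ is of order $k^{-1/2}$, so we need $k^{1/2}\pi\to0$, which is $T(2+\delta)$.

The main work is to show that no mixing matrix does worse. We add the observations one at a time while lowering a ridge penalty to zero, so that the regularized inverse is nearly a martingale. This interpolation follows Cheng & Montanari (2024), who used it for ridge regression. With heavy tails, a direct bound on its drift loses a factor $\log(n/k)$. We remove that factor by adapting the penalty matrix to the tails and showing that the fitted coefficients put little weight on components with extreme observations.

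## 4. An illustration

Let $\xi$ be a standardized Student variable with $\nu>2$ degrees of freedom, so that $T(a)$ holds exactly when $\nu>a$.

*Table 1. Necessary and sufficient conditions for Student components*

| Order of $n-p$ | Null distribution | All values of $\rho$ |
|---|---|---|
| $n$ | $\nu>3$ | not covered by Theorem 2 |
| $n^{2/3}$ | $\nu>8/3$ | $\nu>3$ |
| $n^{1/2}$ | $\nu>5/2$ | $\nu>8/3$ |
| $n^{1/4}$ | $\nu>9/4$ | $\nu>16/7$ |

For $\nu=3$, the null approximation fails for every $q\in(0,1)$, yet holds for every $\delta\in(0,1)$. The proof shows that when it fails, the $F$ test rejects too often at some fixed nominal level.

These conditions concern the worst mixing matrix, and a particular matrix may need less. The cases $q=0$ and $k=n^{o(1)}$ are not treated.

## Appendix

### *Two preliminary facts*

Let $\phi(x)=\min(|x|,x^2)$ and $\psi(x)=E\{\xi^2\min(1,x\xi^2)\}$, so that $E\phi(x\xi^2)=x\psi(x)$ for $x\ge0$. If $T(2+2a)$ holds with $0<a<1$, integration by parts gives $\psi(x)=o(x^a)$ as $x\to0$. For adapted integrable variables $H_i$, splitting at $|H_i|=1$ gives

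$$
E\phi\Big\{\sum_i(H_i-E_{i-1}H_i)\Big\}\le C\sum_iE\phi(H_i).\tag{A1}
$$

Let $V$ be the sample mean square of a unit-variance linear combination of the components. Separating squares from cross products, we obtain

$$
E\phi\{x(V-1)\}\le C\{x^2/n+x\psi(x/n)\}\qquad(x>0).\tag{A2}
$$

Secondly, counterexamples may use independent normal variables as covariates. For fixed $n$, these are weak limits of standardized sums over disjoint blocks of components. With the other components held fixed, $R^2$ is almost surely continuous at the limit. The Kolmogorov distance to $G$ is lower semicontinuous under weak convergence, so the suprema $\Delta_n$ and $\Delta_n^*$ are unchanged.

### *Proof of necessity in Theorem 1*

If $T(2+\delta)$ fails, then $n\,\mathrm{pr}(\xi^2>n)\ge2c_1k^{-1/2}$ along a subsequence, for some $c_1>0$. Let $\zeta_j\in\mathbb R^n$ be the centred sample of component $j$, and put $\pi=\mathrm{pr}(\|\zeta_1\|^2\ge3n/2)$. The law of large numbers gives $\pi\to0$.

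Consider the $n$ disjoint events on which exactly one $\xi_{i1}^2$ exceeds $n$, while the other entries have mean in $[-1,1]$ and centred sum of squares at least $3n/4$. Each has probability $\{1-o(1)\}\mathrm{pr}(\xi^2>n)$ and implies $\|\zeta_1\|^2\ge 3n/2$. Hence $\pi\ge c_1k^{-1/2}$ for large $n$ in the subsequence.

Fix $0<\varepsilon\le1/4$ and set $r=\lfloor\varepsilon/\pi\rfloor\le\varepsilon k^{1/2}/c_1$. Let the response be the sum of the first $r$ components. As covariates, take their $r-1$ successive differences and $p-r$ independent normal variables. Then $\rho=0$. Let $R_r$ be the sample multiple correlation based on the differences alone.

Condition on $\zeta_1$, with $H=\|\zeta_1\|^2\ge3n/2$. Put $x=\zeta_1-\zeta_2$ and $y=\sum_{j\le r}\zeta_j$, so that

$$
x^{\rm T}y=H-\|\zeta_2\|^2+x^{\rm T}\sum_{j=3}^r\zeta_j .
$$

Given $x$, the last term has mean zero and variance at most $r\|x\|^2$. Since $r=o(n)$, we have $\|x\|^2\le4H$ and $x^{\rm T}y\ge H/4$ with conditional probability $1-o(1)$. By Markov's inequality, $\|y\|^2\le3rH$ with conditional probability at least $2/3$. Thus $R_r^2\ge1/(192r)$ with conditional probability at least $1/2$. The same holds for each $\zeta_j$, so Bonferroni's inequality gives

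$$
\mathrm{pr}\{R_r^2\ge1/(192r)\}\ge r\pi/2-(r\pi)^2/2\ge\varepsilon/4 .
$$

Given the first $r$ components, $1-R^2$ is $1-R_r^2$ times a beta variable with parameters $k'/2$ and $(p-r)/2$. Here $k\le k'\le k+r$, allowing for rank deficiency. This variable has mean at most $(k+r)/n$ and variance at most $Ck/n^2$. Chebyshev's inequality now yields

$$
\mathrm{pr}\{W_n\le C-c_1/(384\varepsilon)\}\ge\varepsilon/8,
$$

with $C$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts a normal limit. ∎

Sufficiency is proved in the Supplementary material below.

### *Proof of Theorem 2*

Write $4/(2-\delta)=2+2a$ with $a=\delta/(2-\delta)$. The tail condition implies $T(2+\delta)$, so Theorem 1 applies to $R_0^2$. It also gives $k^{1/2}\psi(k^{1/2}/n)\to0$. By (A2), both sample variances in (1) are $1+o_p(k^{-1/2})$. This proves sufficiency.

Conversely, suppose that $\Delta_n^*\to0$. Take independent standard normal covariates, and let $y_i$ be the first covariate plus $\xi_{i1}/n$. Then $s_y^2=1+O_p(n^{-1/2})$, while $1-R_0^2$ has its normal-theory distribution and is independent of $s_{\rm err}^2$. Taking logarithms in (1) and comparing characteristic functions shows that $k^{1/2}\log s_{\rm err}^2\to0$ in probability. Therefore

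$$
k^{1/2}n^{-1}\sum_i(\xi_{i1}^2-1)\to0
$$

in probability. Symmetrize, and use Lévy's inequality $\mathrm{pr}(\max_i|H_i|>x)\le2\,\mathrm{pr}(|\sum_iH_i|>x)$ for independent symmetric variables. This gives $n\,\mathrm{pr}(\xi^2>nk^{-1/2})\to0$, which is $T\{4/(2-\delta)\}$. ∎

## Supplementary material

We prove sufficiency in Theorem 1. After the assumptions, notation and a stopping rule, §S1 derives the normal limit. The lemmas it uses are proved in §S2, which does not depend on §S1.

**Assumptions.** Assume (2) and $T(2+\delta)$, and take any sequence of mixing matrices with $\rho=0$. By invariance, their rows may be taken orthonormal. Positive constants $C,c$ may change between occurrences and do not depend on $n$, $m$ or the mixing matrix. We take $n$ large. An event has overwhelming probability if its complement has probability $O(n^{-t})$ for every $t$.

Put $\gamma=\delta/2$, $\alpha=2+\gamma$ and $\eta=k^{-1/2}\log^3n$. Then

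$$
E|\xi|^\alpha<\infty,\qquad\psi(x)\le Cx^\gamma,\qquad\psi(C/n)=o(k^{-1/2}).\tag{S1}
$$

**Notation.** Include the intercept by writing $X_i=(1,\xi_{i1},\ldots,\xi_{im})^{\rm T}$, and extend the sample to an infinite sequence. A generic observation is $X=(\xi_0,\ldots,\xi_m)^{\rm T}$ with $\xi_0=1$, so $E(XX^{\rm T})=I$. The coordinate vectors are $u_0,\ldots,u_m$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_\alpha$ is the $L^\alpha$ norm.

For symmetric $M$, write $X^{\rm T}MX=\mathrm{tr}\,M+Q(M)+L(M)$, where

$$
Q(M)=\sum_{j\ne l}M_{jl}\xi_j\xi_l,\qquad L(M)=\sum_jM_{jj}(\xi_j^2-1).
$$

Burkholder's inequality gives $\|\sum H_i\|_\alpha^2\le C\sum\|H_i\|_\alpha^2$ for martingale differences. Applying it twice, and using (A1), we obtain

$$
EQ(M)^2=2\sum_{j\ne l}M_{jl}^2,\quad \|Q(M)\|_\alpha\le C\|M\|_F,\quad E\phi\{L(M)\}\le C\sum_j|M_{jj}|\psi(|M_{jj}|).\tag{S2}
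$$

Let $d=(0,d_1)^{\rm T}$. Let $\mathcal V$ be the span of $u_0$, $d$ and the rows of $(0,D_2)$. It has dimension $P=p+1$ and orthogonal projection $\Pi$. Put $\pi_j=\Pi_{jj}$, and discard coordinates with $\pi_j=0$. Inverses and eigenvalues are taken on $\mathcal V$, and matrices are extended by zero. Define

$$
\omega(x)=E\Big(\frac{x\xi^4}{1+x\xi^2}\Big),\qquad\Omega=\mathrm{diag}\{\omega(\pi_j/n)\},\qquad\Theta=\Pi(I-\Omega)\Pi .
$$

Since $\omega\le\psi$, we have $\|\Omega\|=o(k^{-1/2})$.

For a real parameter $K\asymp k$ and integers $0\le i\le\bar n$, put

$$
\bar n=P+K,\qquad\theta=K/\bar n,\qquad s_i=\bar n-i,\qquad\sigma_i=s_i+k .
$$

We repeatedly use $k\le\sigma_i\le Cn$, $\sum_i\sigma_i^{-1}\le C\log n$ and $\sum_{t\le i}\sigma_t^{-2}\le C/\sigma_i$. With $S_i=\sum_{t\le i}\Pi X_tX_t^{\rm T}\Pi$, define

$$
A_i=(S_i/\theta+s_i\Theta)^{-1},\qquad B_i=(S_{i-1}/\theta+s_i\Theta)^{-1},\qquad w_i=\theta+X_i^{\rm T}B_iX_i .
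$$

Then $A_0=\Theta^{-1}/\bar n$ and

$$
B_i-A_{i-1}=B_i\Theta A_{i-1},\qquad A_i=B_i-w_i^{-1}B_iX_iX_i^{\rm T}B_i.\tag{S3}
$$

Let $e_i=\theta+\mathrm{tr}(\Theta A_i)-1$ and $\tilde e_i=\theta+\mathrm{tr}(\Theta B_i)-1$, so $e_0=0$. For a nonnegative definite matrix $B$, let

$$
\Omega_B=\mathrm{diag}\{\omega(B_{jj})\},\qquad e(B)=\theta+\mathrm{tr}\{B(I-\Omega_B)\}-1 .
$$

**Stopping.** Fix $C_0$. Let $\tau_0$ be the largest $i\le\bar n$ such that $B_t$ exists and $\|B_t\|\le C_0/\sigma_t$ for all $1\le t\le i$. For fixed $\varepsilon>0$ and large $C_0$, this requirement holds automatically while $s_t\ge\varepsilon k$. Let $\tau$ be the smaller of $\tau_0$ and the first $i\ge1$ at which one of

$$
w_i\ge c_0,\qquad\sigma_i|e_i|\le k\eta,\qquad\max_j(A_i)_{jj}\le2/\bar n,\qquad d^{\rm T}A_id\le2/\bar n\tag{S4}
$$

fails. Here $c_0$ is the constant of Lemma 1.

The event $\{i\le\tau\}$ is determined by the first $i-1$ observations. On it, $A_{i-1}\preceq B_i\preceq(1+C/\sigma_i)A_{i-1}$. Suppressing the index $i$, we therefore have

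$$
\|B\|\le\frac C\sigma,\qquad \max_jB_{jj}+d^{\rm T}Bd\le\frac Cn,\qquad|\tilde e|\le|e_{i-1}|+\frac C\sigma\le\frac{Ck\eta}\sigma.\tag{S5}
$$

Terms belonging to step $i$ in sums and expectations are understood to be multiplied by the indicator of $\{i\le\tau\}$.

Fix a bounded function $f$ on $\mathbb R$ with two bounded derivatives, such that $f(x)=1/x$ for $x\ge c_0$ and $0\le f(x)\le1/x$ for $x>0$. We replace $1/w_i$ by $f(w_i)$ in the recursions. By Lemma 1, with overwhelming probability this changes nothing. Write $\zeta=f(w)-1$. For $j\ge1$, let $\zeta^{(j)}$ be its value when $\xi_j$ is replaced by zero.

### S1. Asymptotic normality

Take $K=k-1$, so that $\bar n=n$. By Lemma 4, we may choose $C_0$ so that $\tau=n$ with overwhelming probability. Put

$$
U=n\,d^{\rm T}A_nd,\qquad V=n^{-1}\sum_{i\le n}(d^{\rm T}X_i)^2 .
$$

The residual sum of squares is $1/(d^{\rm T}S_n^{-1}d)=(k-1)/U$. The total sum of squares is $nV+O_p(1)$. We shall prove that

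$$
k^{1/2}(U+V-2)\to N(0,2q).\tag{S6}
$$

By (A2) and (S1), $(V-1)^2=o_p(k^{-1/2})$. Hence (S6) gives $k^{1/2}(UV-1)\to N(0,2q)$, and taking reciprocals gives the limit of $W_n$.

At step $i$, put $g=nBd$ and $M=gg^{\rm T}-dd^{\rm T}$. By (S5), $\|g\|^2\le Cn/\sigma$.

#### S1.1. The drift

By (S3),

$$
n\,d^{\rm T}(A_i-A_{i-1})d=n^{-1}\{g^{\rm T}\Theta g-f(w)(g^{\rm T}X)^2\}+O(\sigma^{-2}).
$$

Lemma 2 shows that its conditional mean is

$$
n^{-1}\{e(B)\|g\|^2+g^{\rm T}(\Omega_B-\Omega)g-g^{\rm T}\Xi g-2g_0\mu^{\rm T}g\}+O(\sigma^{-2}),
$$

where $g_0=u_0^{\rm T}g$, $\|\Xi\|\le Ck^{-1/2-c}$ and $\|\mu\|\le Ck^{-1/2}\log n$.

Use Lemma 5 for the first term, (S13) and Lemma 6 for the second, and Lemma 6 for the fourth. The expected absolute value of the conditional mean is then at most $Ck^{-1/2-c}/\sigma$. These bounds sum to $o(k^{-1/2})$. Also $n\,d^{\rm T}A_0d=1+o(k^{-1/2})$. Therefore

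$$
k^{1/2}(U+V-2)=-\frac{k^{1/2}}n\sum_i(H_i-E_{i-1}H_i)+o_p(1),
$$

where $H_i=(1+\zeta)(g^{\rm T}X)^2-(d^{\rm T}X)^2-\mathrm{tr}\,M$. Expanding gives

$$
H_i=Q(M)+(1+\zeta)L(M)+\zeta\{\mathrm{tr}\,M+Q(gg^{\rm T})\}+\zeta\sum_jd_j^2\xi_j^2 .\tag{S7}
$$

From here on, $d_j$ denotes the $j$th coordinate of $d$.

#### S1.2. Negligible terms

We apply (A1) to the last three terms of (S7), each multiplied by $k^{1/2}/n$.

For the second term, (S1), (S2) and Lemma 6 bound the sum of the expected values of $\phi$ by

$$
C\sum_i(k^{1/2}/n)^{1+\gamma}\,k^{-\gamma/2-c}\,n/\sigma_i\le Ck^{1/2-c}n^{-\gamma}\log n\to0 .
$$

In the third term, the factor in braces has conditional $L^\alpha$ norm at most $Cn/\sigma$. The variable $\zeta$ is bounded, and $E_{i-1}\zeta^2\le Ck^{-1/2}$ by Lemma 2. By Hölder's inequality, the term has second moment $o(n^2/\sigma^2)$, uniformly in $i$. Its contribution is $o(k\sum_i\sigma_i^{-2})=o(1)$.

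In the fourth term, write $\zeta=\zeta^{(j)}+(\zeta-\zeta^{(j)})$. By Lemma 2, the part involving the differences has $L^1$ norm $o(k^{-1/2})$ at each step, so its contribution is $o(1)$. For the other part, note that $\phi$ is within a constant factor of a convex function, that $\sum_jd_j^2=1$, and that $\zeta^{(j)}$ is independent of $\xi_j$. Its contribution is thus at most

$$
C\sum_i\max_jE\big(k^{1/2}|\zeta^{(j)}|/n\big)^{1+\gamma}\le Ck^{(1+\gamma)/4}n^{-\gamma}\to0 .
$$

#### S1.3. The limiting variance

The remaining martingale differences are $k^{1/2}Q(M)/n$. They satisfy Lyapunov's condition, because $\sum_i(k^{1/2}/\sigma_i)^\alpha\to0$. By (S2) and Lemma 6, their total conditional variance is

$$
\frac{2k}{n^2}\sum_i\{\|g\|^4-2(d^{\rm T}g)^2+1\}+o_p(1).\tag{S8}
$$

Let $r_i=1-Pi/n^2$, which is of order $\sigma_i/n$. Fix $\varepsilon>0$. We claim that $d^{\rm T}g\to1$ and $r_i\|g\|^2\to1$ in probability along any sequence of indices with $s_i\ge\varepsilon k$. The first limit follows from Lemma 3.

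For the second, consider the convex function $F(\lambda)=d^{\rm T}(S_{i-1}+\lambda\Theta)^{-1}d$, and put $\lambda(x)=x\{1-i/(P+x)\}$. For a small fixed $h<\varepsilon/2$, apply Lemma 3 with each of the parameters $x=(1-h)K,\ K,\ (1+h)K$. This gives

$$
F\{\lambda(x)\}=\{1+o_p(1)\}/x .
$$

Between these parameters, $\lambda'(x)=1-Pi/(P+x)^2=r_i\{1+O(h)\}$. The derivative of $F$ at $\lambda(K)$ lies between the two chord slopes, so

$$
g^{\rm T}\Theta g=-K^2F'\{\lambda(K)\}=\{1+O(h)+o_p(1)\}/r_i .
$$

Letting $h\to0$ proves the claim.

The $i$th contribution to (S8) is bounded by $Ck/\sigma_i^2$, and those with $s_i<\varepsilon k$ total $O(\varepsilon)$. By bounded convergence, (S8) equals $2kn^{-2}\sum_{i=1}^n(r_i^{-2}-1)+o_p(1)$. Finally,

$$
\sum_{i=1}^nr_i^{-2}=\int_0^n(1-Px/n^2)^{-2}\,{\rm d}x+O(n^2/k^2)=n^2/K+O(n^2/k^2).
$$

Thus (S8) tends to $2-2(1-q)=2q$. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) gives (S6). ∎

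### S2. Auxiliary lemmas

**Lemma 1.** *There is $c_0\in(0,1/4]$, depending only on the law of $\xi$, with the following property. If $B\succeq0$ is nonrandom, $\|B\|\le C/k$, $\theta\ge0$ and $\theta+\mathrm{tr}\,B\ge3/4$, then $\mathrm{pr}(\theta+X^{\rm T}BX<c_0)\le C\exp(-ck)$.*

*Proof.* We may assume $\theta<1/4$, so $\mathrm{tr}\,B\ge1/2$. Choose $a$ with $\mathrm{pr}(|\xi|\le a)\ge3/4$ and $\mathrm{var}(\xi\mid|\xi|\le a)\ge1/2$. Let $\mathcal J=\{j\ge1:|\xi_j|\le a\}$. By Hoeffding's inequality, $\sum_{j\in\mathcal J}B_{jj}\ge1/4$ except with probability $C\exp(-ck)$.

Condition on such a set $\mathcal J$ and on the coordinates outside it. Then $\|B^{1/2}X\|$ is a convex $\|B\|^{1/2}$-Lipschitz function of independent variables in $[-a,a]$, with second moment at least $1/8$. By the inequality of Talagrand (1995), it deviates from its median by more than $x$ with probability at most $4\exp\{-x^2/(16a^2\|B\|)\}$. The median is therefore at least $1/4$ for large $n$, and the result follows. ∎

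**Lemma 2.** *Let $B\succeq0$ be nonrandom, with $\|B\|\le C/k$, $\max_jB_{jj}\le C/n$ and $|\theta+\mathrm{tr}\,B-1|\le C\eta$. Put $w=\theta+X^{\rm T}BX$. Uniformly in $B$ and $j\ge1$,*

$$
E\zeta^2+E(\zeta^{(j)})^2\le Ck^{-1/2},\qquad E\{(1+\xi_j^2)|\zeta-\zeta^{(j)}|\}=o(k^{-1/2}).\tag{S9}
$$

*Moreover, $E\zeta=-e(B)+O(k^{-1/2-c})$ and*

$$
E\{f(w)XX^{\rm T}\}=\{1-e(B)\}I-\Omega_B+\Xi+u_0\mu^{\rm T}+\mu u_0^{\rm T},\tag{S10}
$$

*where $\|\Xi\|\le Ck^{-1/2-c}$ and $\|\mu\|\le Ck^{-1/2}\log n$.*

*Proof.* By (S2), $E\min\{1,(w-1)^2\}\le Ck^{-1/2}$, which bounds $E\zeta^2$. Coordinates with $B_{jj}=0$ do not affect $w$. For the others, write

$$
w=w^{(j)}+2a_j\xi_j+B_{jj}\xi_j^2,\qquad a_j=\sum_{l\ne j}B_{jl}\xi_l,\qquad Ea_j^2\le CB_{jj}/k .
$$

Since $2|a_j\xi_j|\le x\xi_j^2+a_j^2/x$ for all $x>0$,

$$
E\{(1+\xi_j^2)\min(1,2|a_j\xi_j|)\}\le C\{x+\psi(x)+(nkx)^{-1}\}.\tag{S11}
$$

With $x=n^{-1}k^{-1/4}$, this is $O(k^{-1/2-c})$. The corresponding expectation for $B_{jj}\xi_j^2$ is at most $C/n+\psi(C/n)$. This proves (S9).

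*Diagonal entries.* We use the bound

$$
|f(x+y+z)-f(x+y)-f(x+z)+f(x)|\le C\min(1,|y|)\min(1,|z|).\tag{S12}
$$

By (S11),

$$
E\{(\xi_j^2-1)f(w)\}=E\big[(\xi_j^2-1)\{f(w^{(j)}+B_{jj}\xi_j^2)-f(w^{(j)})\}\big]+O(k^{-1/2-c}).
$$

We have $E\min(1,|w^{(j)}-1|)\le Ck^{-1/4}$. By (S12) and independence, replacing $w^{(j)}$ by $1$ costs $O(k^{-3/4})$. Since $f(1+x)-1=-x/(1+x)$, the result is $-\omega(B_{jj})+O(k^{-1/2-c})$.

*The intercept row.* Integrating the tail bound shows that, for $x\le C/n$,

$$
E\{|\xi|\min(1,x\xi^2)\}\le Cx^{1/2+\gamma}\log(1/x)\le C(x/k)^{1/2}\log n .
$$

Hence $|E\{\xi_jf(w)\}|\le C(B_{jj}/k)^{1/2}\log n$. These entries form a vector of norm at most $Ck^{-1/2}\log n$. We include them in $\mu$, and set $\mu_0=\omega(B_{00})/2$.

*Other entries.* For distinct $j,l\ge1$, write

$$
w=w'+y_j+y_l+2B_{jl}\xi_j\xi_l,\qquad y_j=2a_j'\xi_j+B_{jj}\xi_j^2,
$$

where $w'$, $a_j'$ and $a_l'$ involve neither $\xi_j$ nor $\xi_l$. The variables $a_j'$ obey the same second-moment bound as $a_j$. The product of $\xi_j\xi_l$ with any bounded function omitting one of them has mean zero. By (S12) and the estimate used for the intercept row,

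$$
|E\{\xi_j\xi_lf(w'+y_j+y_l)\}|\le C(B_{jj}B_{ll})^{1/2}k^{-1}\log^2n .
$$

Restoring the term $2B_{jl}\xi_j\xi_l$ adds $2B_{jl}E\{\xi_j^2\xi_l^2f'(w^*)\}$ for an intermediate point $w^*$. Both $|w^*-w'|$ and $|w-w'|$ are at most $|y_j|+|y_l|+B_{jj}\xi_j^2+B_{ll}\xi_l^2$. Comparing with $f'(w')$ as in the proof of (S9), we find that the addition is

$$
2B_{jl}\{Ef'(w)+O(k^{-1/2})\}.
$$

These entries therefore form a bounded multiple of the off-diagonal part of a principal submatrix of $B$, plus a matrix of Frobenius norm $O(k^{-1}\log^2n)$. Their operator norm is $O(k^{-1}\log^2n)$.

We have proved (S10) with $1+E\zeta$ in place of $1-e(B)$. By Lemma 1, $E\{wf(w)\}=1+O\{\exp(-ck)\}$. Substituting the expansion gives

$$
(\theta+\mathrm{tr}\,B)E\zeta=-e(B)+O(k^{-1/2-c}).
$$

Since $|e(B)|\le C\eta$, the remaining assertions follow. ∎

**Lemma 3.** *For any $K\asymp k$ and fixed $C_0$, with overwhelming probability (S4) holds for all $i\le\tau_0$. For every nonrandom $u$ with $\Pi u\ne0$,*

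$$
E\big\{(\bar n\,u^{\rm T}B_iu/\|\Pi u\|^2-1)^2;\ i\le\tau\big\}\le C\eta\log n .
$$

*Proof.* For $i\le\tau$, Lemma 2 and (S5) give

$$
|E_{i-1}\zeta|+\|E_{i-1}\{f(w)XX^{\rm T}\}-(I-\Omega)\|\le C(|e_{i-1}|+k^{-1/2}\log n)\le C\eta .
$$

*The trace.* Put $\tilde B=\Theta^{1/2}B\Theta^{1/2}$ and $J=B-\sigma B\Theta B$. Then $-CB\preceq J\preceq CB$ and $s\tilde B\preceq I$. If $s>K$, then $\tilde B$ has the eigenvalue $1/s$ with multiplicity at least $P-i+1>s-K$. Hence $\mathrm{tr}(\tilde B-s\tilde B^2)\le K/s+|\tilde e|$. If $s\le K$, this trace is at most $2$. Also $k\,\mathrm{tr}\,\tilde B^2\le Ck/\sigma$. In both cases,

$$
\theta+\|J\|_*\le Ck/\sigma .
$$

From (S3) we obtain the identity

$$
\sigma_ie_i-\sigma_{i-1}e_{i-1}=\frac{\theta+X^{\rm T}JX}{w}-\theta-\mathrm{tr}\{(\tilde B-\sigma\tilde B^2)(I+\tilde B)^{-1}\}.
$$

The last trace is $\mathrm{tr}(\Theta J)+O(k/\sigma^2)$. With $f(w)$ in place of $1/w$, the increment is bounded. Its conditional mean is at most

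$$
C(k/\sigma)(|e_{i-1}|+k^{-1/2}\log n)
$$

in absolute value. Its random term differs from $\theta+\mathrm{tr}\,J$ by at most

$$
C\min(1,|X^{\rm T}JX-\mathrm{tr}\,J|)+C|\zeta|k/\sigma .
$$

By (S2) and (S9), its conditional variance is at most $Ck^{1/2}/\sigma$.

A martingale with increments bounded by $C$ and total conditional variance at most $v$ leaves $[-x,x]$ with probability at most $2\exp\{-x^2/(2v+2Cx)\}$ (Freedman, 1975). So the martingale part stays within $k^{1/2}$ with overwhelming probability. Since $\sum_ik/\sigma_i^2\le C$, Gronwall's inequality then gives

$$
\max_{i\le\tau}\sigma_i|e_i|\le Ck^{1/2}\log^2n<k\eta .
$$

*Quadratic forms.* Put $h=Bu/(u^{\rm T}Bu)^{1/2}$ and $b_u=f(w)(h^{\rm T}X)^2$. Because $hh^{\rm T}\preceq B$, we have $0\le b_u\le1$, $\|h\|^2\le C/\sigma$ and $h_j^2\le C/n$. The first display of this proof and (S2) give

$$
E_{i-1}b_u=h^{\rm T}\Theta h+O(\eta/\sigma),\qquad E_{i-1}b_u^2\le C\eta/\sigma .
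$$

Let $Z_i=u^{\rm T}A_iu/u^{\rm T}A_0u$, stopped at $\tau$. By (S3),

$$
Z_i/Z_{i-1}=(1-b_u)/\{1-h^{\rm T}\Theta h+O(\sigma^{-2})\},
$$

and the denominator is predictable. For $r\ge1$, we have $(1-b)^r\le1-rb+r^2b^2/2$ on $[0,1]$. Therefore

$$
E_{i-1}(Z_i/Z_{i-1})=1+O(\eta/\sigma),\qquad E_{i-1}(Z_i/Z_{i-1})^r\le\exp(Cr^2\eta/\sigma).
$$

Taking $r=2$ gives $E(Z_i-1)^2\le C\eta\log n$, and hence the moment bound.

Next take $r=k^{1/5}$. The maximal inequality for nonnegative supermartingales gives

$$
\mathrm{pr}\Big\{\max_{i\le\tau}(A_i)_{jj}>2/\bar n\Big\}\le C(2\pi_j/3)^r\le C\pi_j(2/3)^r .
$$

Sum over $j$, using $\sum_j\pi_j=P$, and treat $u=d$ in the same way. Together with Lemma 1 and the trace bound, this shows that with overwhelming probability no condition in (S4) fails at or before $\tau$. Thus $\tau=\tau_0$. ∎

**Lemma 4.** *For $K=k-1$ and large $C_0$, we have $\tau=n$ with overwhelming probability.*

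*Proof.* We use the barrier method of Batson et al. (2012) and Srivastava & Vershynin (2013). First apply Lemma 3 with parameter $\varepsilon k$ at $i=P$, where $\varepsilon$ is chosen below. Write $\theta'$ for the corresponding value of $\theta$, and put $\Phi=2/\theta'$. With overwhelming probability,

$$
\mathrm{tr}(S_P+\varepsilon k\theta'I)^{-1}\le\Phi .
$$

Define $l(S)<\lambda_{\min}(S)$ by $\mathrm{tr}\{S-l(S)I\}^{-1}=\Phi$. Then $l(S_P)\ge-\varepsilon k\theta'$.

Let $\Gamma=\{S-l(S)I\}^{-1}$ and $z=\Pi X$, and put

$$
a=z^{\rm T}\Gamma^2z/\mathrm{tr}\,\Gamma^2,\qquad h=a/(1+z^{\rm T}\Gamma z+\Phi a).
$$

Since $\|\Gamma\|\le\Phi$ and $h\Phi<1$,

$$
\mathrm{tr}\big[S+zz^{\rm T}-\{l(S)+h\}I\big]^{-1}\le\Phi-\frac{z^{\rm T}\Gamma^2z}{1+z^{\rm T}\Gamma z}+\frac{h\,\mathrm{tr}\,\Gamma^2}{1-h\Phi}=\Phi .
$$

Thus adding an observation raises $l(S)$ by at least $h$.

Given $S$, we have $Ea=1$, $Ea^{\alpha/2}\le C$ and $E(z^{\rm T}\Gamma z)=\Phi$. The inequalities of Hölder and Markov give $\mathrm{pr}(h\ge c_2\theta'\mid S)\ge c_1$, with $c_1,c_2>0$ independent of $\varepsilon$. By Azuma's inequality, the next $\lfloor(k-1)/2\rfloor$ observations raise $l(S)$ by at least $c_1c_2k\theta'/4$, with overwhelming probability.

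Choose $\varepsilon=c_1c_2/8$. Then $\lambda_{\min}(S_{i_0})\ge ck^2/n$ at $i_0=P+\lfloor(k-1)/2\rfloor$. Now take $K=k-1$. For $i\le i_0$ we have $s_i\ge K/2$, and for $i>i_0$ we have $\|B_i\|\le\theta/\lambda_{\min}(S_{i_0})\le C/\sigma_i$. Hence $\tau_0=n$ for large $C_0$, and Lemma 3 applies. ∎

From now on $K=k-1$. Put $\chi_j=\min(1,|nB_{jj}/\pi_j-1|)$. The function $\omega$ is increasing and concave, with $\omega(0)=0$. Together with (S5) and Lemma 3, this gives

$$
|\omega(B_{jj})-\omega(\pi_j/n)|\le Ck^{-1/2}\chi_j,\qquad E\chi_j^2\le Ck^{-2/5}.\tag{S13}
$$

**Lemma 5.** *Uniformly in $i\le n$, $E|e(B_i)|\le Ck^{-1/2-c}$.*

*Proof.* Since $B_{jj}\chi_j\le2|B_{jj}-\pi_j/n|$, Lemma 3 and (S13) give

$$
E|e(B_i)-\tilde e_i|\le Ck^{-1/2-c}.\tag{S14}
$$

For $t\le i$, let $w_{i,t}$ be the value of $w_i$ after observations $t$ and $i$ are interchanged. Taking the trace of $A_i(S_i/\theta+s_i\Theta)=I$ and using the rank-one inversion formula gives

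$$
s_ie_i=\theta\sum_{t\le i}(w_{i,t}^{-1}-1).
$$

Let $\mathcal G$ be the event that all the $w_{i,t}$ exist and are at least $c_0$, and that $|e_i|\le1$. It is symmetric in the first $i$ observations, and has overwhelming probability by Lemmas 3 and 4. Since $e_i$ is also symmetric,

$$
s_iE(e_i^2;\mathcal G)=\theta i\,E(e_i\zeta;\mathcal G).
$$

The integrands are bounded, so $\mathcal G$ may be replaced by $\{i\le\tau\}$ at a cost smaller than any power of $1/n$.

Now $|e_i-\tilde e_i|\le C/\sigma$, $|\tilde e_i|\le Ck\eta/\sigma$ and $E|\zeta|\le Ck^{-1/4}$. Replace $e_i$ by the predictable $\tilde e_i$ on the right, and use Lemma 2 and (S14). This gives

$$
s_iEe_i^2+\theta i\,E\tilde e_i^2\le Ck\left(\frac{k\eta}{\sigma}\,k^{-1/2-c}+\frac{k^{-1/4}}\sigma\right).
$$

After decreasing $c$, the right side is at most $Ck^{1-c}/\sigma$. Since $s_i+\theta i\ge\max(s_i,K)\ge c\sigma$, we conclude that

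$$
E\tilde e_i^2\le Ck^{1-c}/\sigma^2\le Ck^{-1-c}.
$$

Combining this with (S14) proves the lemma. ∎

**Lemma 6.** *Let $g=nB_id$ and $M=gg^{\rm T}-dd^{\rm T}$. Uniformly in $i\le n$, we have $E|g_0|\le Ck^{-c}$ and*

$$
E\sum_j(g_j^2\chi_j+M_{jj}^2)\le Ck^{-c}\,\frac n\sigma,\qquad E\sum_j|M_{jj}|^{1+\gamma}\le Ck^{-\gamma/2-c}\,\frac n\sigma .
$$

*Proof.* The random part of $n(A_i-A_{i-1})d$ is $-x$, where $x=f(w)(g^{\rm T}X)BX$. By (S3) and Lemma 2, the conditional mean of this increment has the form $Ba$ with $\|a\|\le C\eta(n/\sigma)^{1/2}$. Similarly, $g-nA_{i-1}d=Ba'$ with $\|a'\|\le C(n/\sigma)^{1/2}$. Also $\|nA_0d-d\|\le Ck^{-1/2}$ and $\|Bu_j\|^2\le CB_{jj}/\sigma\le C/(n\sigma)$.

It follows that $g-d$ equals minus the sum of the conditionally centred vectors $x$ over earlier steps, plus a remainder $v^0$ with

$$
\max_j|v_j^0|\le C\eta\log n,\qquad\|v^0\|\le C\eta(n/\sigma)^{1/2}.
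$$

In the notation of Lemma 3,

$$
x_j^2\le Cb_db_{u_j},\qquad\|x\|^2\le Cf(w)(g^{\rm T}X)^2/\sigma\le Cb_d\,n/\sigma,\qquad\sum_jx_j^4\le Cb_d^2\,n/\sigma.\tag{S15}
$$

Put $\kappa=\gamma/20$. At each step let $x'=x\,1(|g^{\rm T}X|\le k^\kappa\|g\|)$ and $x''=x-x'$. Centring these separately gives $g-d=v'+v''$, where $v^0$ is included in $v''$.

For vector martingale differences $H_t$, Rosenthal's inequality (Hall & Heyde, 1980, Theorem 2.12), summed over coordinates, gives

$$
E\sum_j\Big(\sum_tH_{tj}\Big)^4\le CE\Big\{\Big(\sum_t\max_jE_{t-1}H_{tj}^2\Big)\sum_tE_{t-1}\|H_t\|^2\Big\}+C\sum_{t,j}EH_{tj}^4.\tag{S16}
$$

The conditional $L^\alpha$ norm of $x_j'$ is at most $Ck^\kappa(nB_{jj})^{1/2}/\sigma$. On the truncation event, $b_d\le Ck^{2\kappa}/\sigma$. Burkholder's inequality, Lemma 3, (S15) and (S16) therefore yield

$$
\|v_j'\|_\alpha^2\le Ck^{2\kappa}\pi_j/\sigma,\qquad E\sum_j(v_j')^4\le Ck^{4\kappa}n/\sigma^2.\tag{S17}
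$$

The $\alpha$th moment of $g^{\rm T}X$ gives $E_{i-1}\|x''\|^2\le Ck^{-\kappa\gamma}n/\sigma^2$. By (S15) and the bound $E_{i-1}b_u^2\le C\eta/\sigma$,

$$
E_{i-1}(x_j'')^2\le C\eta/\sigma,\qquad E_{i-1}\sum_j(x_j'')^4\le C\eta n/\sigma^2 .
$$

Using (S16) and the bounds on $v^0$, we obtain

$$
E\|v''\|^2\le Ck^{-\kappa\gamma}\frac n\sigma,\qquad E(v_j'')^2\le C\eta\log n,\qquad E\sum_j(v_j'')^4\le C\eta\,\frac n\sigma\log n.\tag{S18}
$$

The bound on $g_0$ follows from (S17) and (S18), since $d_0=0$. As $\alpha\le5/2$, Hölder's inequality and (S13) give

$$
E\sum_j(v_j')^2\chi_j\le\sum_j\|v_j'\|_\alpha^2\,(E\chi_j^2)^{\gamma/\alpha}\le Ck^{2\kappa-4\gamma/25}\,n/\sigma,
$$

and the exponent is negative. The corresponding sums for $d$ and $v''$ are bounded by (S13) and (S18). This proves the bound on $\sum_jg_j^2\chi_j$.

Finally, put $a_j(v)=|d_jv_j|+v_j^2$, so that $|M_{jj}|\le2a_j(v')+2a_j(v'')$. From (S17) and (S18),

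$$
E\sum_ja_j(v')\le Ck^{2\kappa}\frac n\sigma,\qquad E\sum_ja_j(v')^2\le Ck^{4\kappa-1}\frac n\sigma,
$$

$$
E\sum_ja_j(v'')\le Ck^{-\kappa\gamma/2}\frac n\sigma,\qquad E\sum_ja_j(v'')^2\le C\eta\,\frac n\sigma\log n .
$$

The two bounds on the right control $\sum_jM_{jj}^2$. The last assertion follows by applying

$$
E\sum_ja_j^{1+\gamma}\le\Big(E\sum_ja_j\Big)^{1-\gamma}\Big(E\sum_ja_j^2\Big)^\gamma
$$

to $v'$ and $v''$ separately, since $4\kappa<\gamma/2$ and $\eta=k^{-1/2+o(1)}$. ∎
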